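\documentclass[conference,a4paper]{IEEEtran}
\usepackage{times,amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Uno}{\mathbb{I}}
\newcommand{\Dche}{\Delta_{\mathrm{Che}}}
\newcommand{\Dlru}{\Delta_{\mathrm{LRU}}}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}

\begin{document}
\sloppy

\title{Sharp Worst-Case Bounds on Cache Performance for a Given Content Lifetime under Shot Noise Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the shot noise traffic model, contents are published at rate $\gamma$ and have an average lifetime $L$, defined as the mean age of a requested content. This work determines what these two numbers alone guarantee for a large cache of size $C$. We measure the hit probability lost with respect to an infinite cache, and take the worst case over all popularity profiles and request volume distributions.

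As $C\to\infty$, the best constant in a bound of the form $\mathrm{const}\cdot\gamma L/C$ is i) $1.097\ldots$ for LRU (Least Recently Used), ii) $0.597\ldots$ for LRU when popularity never increases with age, iii) $1/2$ for the best online policy and iv) $1/4$ for the best policy that knows the future but does not prefetch. The matching examples are explicit and have large request volumes. The constant $1/2$ is attained by a policy that uses no traffic parameters, but must recognise first requests. The results concern the actual cache and do not assume Che's approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}
An operator who sizes a cache can usually tell how many contents are published per day, and how old a requested content is on average. The law that governs the popularity of individual contents is much harder to measure. It is therefore useful to know how much can be promised without it.

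Ahmed et al.~\cite{ahmed} introduced the traffic model now called shot noise, in which contents appear at rate $\gamma$ and spread a random volume $V$ of requests according to a profile $\lambda(t)$. Using Che's approximation~\cite{che}, they computed the LRU hit probability, and found numerically that it depends strongly on the lifetime $L=\int t\lambda(t)dt$ and more mildly on the shape of $\lambda$. They also bounded its distance $\Delta$ from the hit probability of an infinite cache. Their Corollaries~1 and~3, together with Markov's inequality, give
\begin{equation}\label{eq:old}
\Dche\le\int_{T_C}^\infty\lambda(t)dt\le \E[V]\,\frac{\gamma L}{C},
\end{equation}
where $T_C$ is the eviction time. This bound becomes vacuous when volumes are large.

Later work has mostly addressed a given traffic law. Traverso et al.~\cite{traverso} fitted the model to traces, and showed that in the small-cache limit the profile matters only through $\int\lambda^2$. Leonardi and Torrisi~\cite{leonardi} proved limit theorems for the eviction time. Olmos et al.~\cite{olmos} obtained an exact formula for the LRU miss probability, which we use below. Leconte et al.~\cite{leconte} found an asymptotically optimal policy for rectangular profiles, and Panigrahy et al.~\cite{panigrahy} bounded all online policies in terms of the request intensities. The closest distribution-free tool we know is the factor $2$ for move-to-front lists~\cite{bentley,sleator}. Applied to the list of contents sorted by age, it leads to the bound $2\gamma L/C$ for LRU.

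This work shows exactly how far such bounds can be improved. Table~\ref{tab:main} reports the best constants that can replace $\E[V]$ in~\eqref{eq:old}; to our knowledge, none was known. We find that i) the worst case for LRU is a burst of requests at publication followed by one faint echo, ii) when popularity only decays, LRU needs less than $20\%$ more memory than the best online policy to give the same guarantee and iii) knowing the future halves the memory needed for that guarantee.

\begin{table}[t]
\centering
\caption{Limit as $C\to\infty$ of the worst-case value of $C\Delta/(\gamma L)$.}
\label{tab:main}
\begin{tabular}{|l|c|c|}
\hline
Policy & Any profile & Non-increasing profile\\
\hline
LRU & $K=1.097\ldots$ & $\kappa=0.597\ldots$\\
Best online & $1/2$ & $1/2$\\
Best clairvoyant & $1/4$ & $1/4$\\
\hline
\end{tabular}
\end{table}

\section{LRU under a lifetime constraint}\label{sec:lru}
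We recall the model (Sec.~\ref{sec:model}) and the known formulas for LRU (Sec.~\ref{sec:hit}). We then find the worst case among arbitrary profiles (Sec.~\ref{sec:any}) and among non-increasing ones (Sec.~\ref{sec:dec}).

\subsection{Traffic model}\label{sec:model}
Contents of unit size are published according to a Poisson process of rate $\gamma$ on the real line. Each receives an independent copy of a random function $f\ge0$, with $f(t)=0$ for $t<0$. Given $f$, the ages $t_1<t_2<\dots$ at which the content is requested form a Poisson process of intensity $f$. We set
\[
V=\int_0^\infty\! f(t)dt,\quad M=\E\int_0^\infty\! tf(t)dt,\quad L=\frac{M}{\E[V]},
\]
and assume that $\E[V]$ and $M$ are positive and finite. The single-class model of~\cite{ahmed} is $f=V\lambda$. Its multi-class model is also covered, and $L$ is then the average of the class lifetimes weighted by their shares of the requests. All our lower bounds use a deterministic $f$, i.e.\ one class and one volume.

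The interval between two consecutive requests for a content is called a \emph{gap}. A policy may load a content only when it is requested, and need not do so. The first request for a content is thus always a miss. The \emph{loss} $\Delta$ of a policy is the expected number of other misses in $[0,t]$, divided by $\gamma\E[V]t$, in the limit superior as $t\to\infty$. For LRU, it equals $p_{\mathrm{hit},\infty}-p_{\mathrm{hit}}$ in the notation of~\cite{ahmed}. We call $c=C/(\gamma L)$ the \emph{normalised cache size}.

We use the Mecke formula~\cite[Thm.~4.1]{last}: in the expectation of a sum over the points of a Poisson process, the points other than the current one may be replaced by an independent copy of the process. Here a point is a content together with its requests.

\subsection{Cache hit probability}\label{sec:hit}
Let $b(T)$ be the expected number of gaps longer than $T$ of one content. It is continuous, because request times have densities. Let $w(T)$ be the expected length of $\bigcup_i[t_i,t_i+T]$. If $p$ is the probability that the content is ever requested, then
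\begin{align}
w(T)&=\E\int_0^\infty\Big(1-e^{-\int_{t-T}^t f}\Big)dt\label{eq:w1}\\
&=pT+\E\sum_{i\ge2}\min(t_i-t_{i-1},T).\label{eq:w2}
\end{align}
Hence $w'=p+b$, and $w$ is concave, strictly increasing and unbounded. For any real $C>0$, Che's approximation reads
\[
\Dche(C)=\frac{b(T_C)}{\E[V]},\qquad \gamma w(T_C)=C.
\]
For $f=V\lambda$ this is Theorem~1 of~\cite{ahmed}. It follows that
\begin{equation}\label{eq:ratio}
c\,\Dche=\frac{w(T_C)\,b(T_C)}{M}.
\end{equation}
This ratio does not depend on the unit of time, so we may take $T_C=1$ when bounding it.

The loss of the actual LRU cache is~\cite{olmos}
\begin{equation}\label{eq:exact}
\Dlru(C)=\E[\Dche(\Gamma_C)],
\end{equation}
where $\Gamma_C$ is a sum of $C$ independent unit exponentials. Indeed, the number of other contents requested during a gap of length $T$ is Poisson with mean $\gamma w(T)$, and it reaches $C$ with probability $\Pr\{\Gamma_C<\gamma w(T)\}$. We use two consequences of~\eqref{eq:exact}.
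\begin{itemize}
\item[(A)] If $\Dche(C)\le k\gamma L/C$ for all real $C>0$, then $\Dlru(C)\le k\gamma L/(C-1)$ for all integers $C\ge2$. This holds because $\E[1/\Gamma_C]=1/(C-1)$.
\item[(B)] Fix $c$ and the law of $f$, and let $\gamma=C/(cL)$. Then $\Dche$ does not depend on $C$, and $\Dlru\to\Dche$ as $C\to\infty$. This holds because $\Gamma_C/C\to1$ and $b\circ w^{-1}$ is bounded and continuous.
\end{itemize}

\subsection{Arbitrary popularity profiles}\label{sec:any}
Let $\ell(q)=-\ln(1-q)$ and
\[
K=\max_{0<q<1}\frac{q(1+q)}{\ell(q)}\approx1.0971.
\]
The maximum is attained at $q_*\approx0.368$. We start by bounding how far the requests of a content can spread for a given $M$.

\begin{lemma}\label{lem:round}
Let $t_0=0$ and $S=\E\sum_{i\ge1}\min(t_i-t_{i-1},1)$. Then $S^2\le M$ and $S(1+S)\le KM$.
\end{lemma}
\begin{IEEEproof}
We use the standard device of a randomly shifted grid. Let $U$ be uniform on $[0,1)$ and independent of the traffic, and round each age $t$ to $\lfloor t+U\rfloor$. The rounded value has mean $t$, and $t_0$ is rounded to $0$. Two ages at distance $d$ receive different values with probability $\min(d,1)$. Hence $S$ is the expected number of distinct positive values taken by the rounded ages.

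Let $q_k$ be the probability that the value $k$ is taken, and $v_k$ the expected number of requests rounded to $k$. Given $f$ and $U$ this number is Poisson, so Jensen's inequality gives $q_k\le1-e^{-v_k}$. Therefore
\[
S=\sum_{k\ge1}q_k,\qquad M=\sum_{k\ge1}kv_k\ge\sum_{k\ge1}k\,\ell(q_k).
\]
For every real $n\ge0$ we obtain $M\ge nS-G(n)$, where
\begin{align*}
G(n)&=\sum_{k\ge1}\max_{0\le q<1}\big(nq-k\ell(q)\big)\\
&=\sum_{1\le k<n}\Big(n-k+k\ln\frac kn\Big).
\end{align*}
The summand decreases in $k$, so $G(n)$ is at most its integral over $[0,n]$, which is $n^2/4$. Taking $n=2S$ proves the first claim.

The second claim follows by taking $n=(1+2S)/K$, once we show that
\begin{equation}\label{eq:G}
G(n)\le\frac{(Kn-1)^2}{4K}.
\end{equation}
For $n\le2$ only $k=1$ can contribute, and~\eqref{eq:G} follows from $\ell(q)\ge q(1+q)/K$ by maximising a quadratic in $q$. For $n\ge2$ we compare derivatives. With $j=\lfloor n\rfloor$,
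\[
G'(n)=j-\frac{j(j+1)}{2n}\le\frac{n-1}{2}+\frac1{8n}\le\frac{Kn-1}{2}.
\]
The first inequality is a maximisation over real $j$. The second uses $K\ge3/(4\ln2)>17/16$.
\end{IEEEproof}

\begin{theorem}\label{thm:any}
Under any traffic of Sec.~\ref{sec:model}, and for $C\ge2$,
\[
\Dche\le K\frac{\gamma L}{C},\qquad \Dlru\le K\frac{\gamma L}{C-1}.
\]
Conversely, for every $K'<K$ there are a deterministic $f$ and a normalised size $c$ such that both losses exceed $K'\gamma L/C$ for all large $C$, with $\gamma=C/(cL)$.
\end{theorem}
\begin{IEEEproof}
We have $b(1)\le S$ and, by~\eqref{eq:w2}, $w(1)\le1+S$. The upper bounds follow from Lemma~\ref{lem:round}, \eqref{eq:ratio} and (A).

For the converse, spread a volume $v$ uniformly over $[0,\delta]$ and a volume $\ell(q_*)$ uniformly over $[1+\delta,1+2\delta]$, with $\delta<1$. Then
\begin{gather*}
w(1)\ge1-e^{-v}+q_*,\qquad b(1)=(1-e^{-v})q_*,\\
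M\le v\delta+(1+2\delta)\ell(q_*).
\end{gather*}
Choose $c=w(1)/L$, so that $T_C=1$. For $\delta=v^{-2}$ and $v$ large, the ratio~\eqref{eq:ratio} exceeds $K'$. We conclude by (B).
\end{IEEEproof}

In this example the initial burst occupies the cache while adding almost nothing to $M$, and the echo arrives just after the content has been evicted.

\subsection{Non-increasing popularity profiles}\label{sec:dec}
The exponential, power law and uniform profiles of~\cite{ahmed} have no echo, and admit a better constant. For $a\ge0$, define
\begin{align*}
\Phi(a)&=\frac12\int_0^{1+a}(1+a-h)^2e^{-2h}dh\\
&=\frac{2a^2+2a+1-e^{-2-2a}}{8},
\end{align*}
and let
\[
\kappa=\min_{a>0}\frac{\Phi(a)}{a}\approx0.5974.
\]
We have $0<\Phi''<1/2$. The function
\[
8(a\Phi'-\Phi)=2a^2-1+(1+2a)e^{-2-2a}
\]
is thus increasing, and it changes sign between $0.677$ and $0.678$. The minimiser $a_*$ lies in this interval, and $\kappa=\Phi'(a_*)>0.597$.

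All our remaining examples consist of a burst followed by a slow decay.

\begin{lemma}\label{lem:slow}
Let $r\ge0$ be non-increasing on $(0,\infty)$, with $m=\int r$ and $\mu=\int tr(t)dt$ positive and finite. For $v\ge m$, let
\begin{equation}\label{eq:slow}
f(t)=r(t/n)+(v-m)\,n\,\Uno_{\{t\le1\}},\qquad t>0.
\end{equation}
Then $V=vn$. As $n\to\infty$ we have $L/n\to\mu/v$ and, for each $T>0$,
\[
\frac{w(T)}n\to A(T)=\int_0^\infty\!\big(1-e^{-Tr(t)}\big)dt,\quad \frac{b(T)}n\to A'(T).
\]
\end{lemma}
\begin{IEEEproof}
Integration gives $V=vn$ and $M=\mu n^2+(v-m)n/2$. For $t>1+T$, the integral $\int_{t-T}^tf$ lies between $Tr(t/n)$ and $Tr((t-T)/n)$. By~\eqref{eq:w1}, $|w(T)-nA(T)|\le1+T$. The functions $w/n$ are concave and their limit is differentiable, so their derivatives $(p+b)/n$ converge to $A'$.
\end{IEEEproof}

The next theorem shows that this family contains the worst case in the limit. The main difficulty is to exclude profiles that change appreciably within one eviction time.

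\begin{theorem}\label{thm:dec}
If $f$ is almost surely non-increasing on $(0,\infty)$, then for $C\ge2$,
\[
\Dche\le\kappa\frac{\gamma L}{C},\qquad\Dlru\le\kappa\frac{\gamma L}{C-1}.
\]
Conversely, for every $\kappa'<\kappa$ and every $c\ge1.28$ there is a deterministic non-increasing $f$ such that both losses exceed $\kappa'\gamma L/C$ for all large $C$, with $\gamma=C/(cL)$.
\end{theorem}
\begin{IEEEproof}
Take $T_C=1$ and write $w=w(1)$, $b=b(1)$. For $s\ge0$, let $\rho(s)=\int_s^{s+1}f$ and $\eta(s)=f(s+1)$, so that $0\le\eta\le\rho$. A gap longer than $1$ ends at some age $s+1$ with no request in $(s,s+1)$. Together with~\eqref{eq:w1}, this gives
\begin{equation}\label{eq:wb}
w\le1+\E\int_0^\infty\!(1-e^{-\rho})ds,\quad b\le\E\int_0^\infty\!\eta e^{-\rho}ds.
\end{equation}

We bound $xw+yb-M$ for multipliers $0\le x\le y$ with $y>0$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
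a=\frac xy,\qquad R=1+a,\qquad\theta=\frac aR\le\frac12,\\
\sigma=1-\frac\theta2,\qquad\xi_0=2-\frac{7\theta}6,\\
u(h)=x(1-e^{-h})+yhe^{-h},\\
\xi(h)=u'(h)=y(R-h)e^{-h}.
\end{gathered}
\end{equation}
The function $\xi$ decreases on $[0,R]$ and is negative afterwards. Hence, for $\chi\ge0$,
\[
u^*(\chi):=\max_{h\ge0}\big(u(h)-\chi h\big)=\int_0^R(\xi(h)-\chi)_+\,dh.
\]

\emph{Step 1: a pointwise bound.} We claim that for all numbers $0\le\eta\le\rho$ and $\chi\ge0$,
\begin{equation}\label{eq:point}
x(1-e^{-\rho})+y\eta e^{-\rho}\le u^*(\chi)+\chi\big(\theta\rho+(1-\theta)\eta\big).
\end{equation}
Both sides are affine in $\eta$, and the case $\eta=\rho$ is the definition of $u^*$. For $\eta=0$ we may assume $x>0$, and it suffices to show that
\[
x(1-e^{-\rho})\le u(\min(\theta\rho,R)).
\]
If $\theta\rho\ge R$, this follows from $u(R)=x+ye^{-R}$. On $[0,R]$, the function $u(h)-x(1-e^{-h/\theta})$ has derivative
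\[
(x+y)e^{-h}\big(1-h/R-e^{-h/a}\big).
\]
The last factor is concave and vanishes at $0$, so it can only change sign from positive to negative. The function therefore attains its minimum at $0$ or at $R$, and it is non-negative at both points. This proves~\eqref{eq:point}.

\emph{Step 2: comparison with $M$.} Let $\chi(s)=\max(s+\sigma,\xi_0)$. We claim that
\begin{equation}\label{eq:cost}
\int_0^\infty\chi(s)\big(\theta\rho(s)+(1-\theta)\eta(s)\big)ds\le\int_0^\infty tf(t)dt.
\end{equation}
Both sides are linear in $f$, and a non-increasing $f$ is a superposition of indicators of intervals $[0,D]$. It is thus enough to treat one indicator, for which the right side is $D^2/2$.

If $D\le1$, then $\eta=0$ almost everywhere, $\rho(s)=(D-s)_+$, and $\theta\chi\le1$ on $[0,1]$. So~\eqref{eq:cost} holds.

If $D>1$, then $\theta\rho(s)+(1-\theta)\eta(s)=\Pr\{Z\ge s\}$, where $Z$ equals $D-1$ with probability $1-\theta$ and is otherwise uniform on $[D-1,D]$. This variable has mean $D-\sigma$ and variance $\theta/3-\theta^2/4$. For every $z\ge0$,
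\[
2\int_0^z\chi(s)ds\le(z+\sigma)^2-\sigma^2+(\xi_0-\sigma)^2.
\]
Since $\xi_0-\sigma=1-2\theta/3$, twice the left side of~\eqref{eq:cost} is at most
\[
D^2+\frac\theta3-\frac{\theta^2}4-\Big(1-\frac\theta2\Big)^2+\Big(1-\frac{2\theta}3\Big)^2=D^2-\frac{\theta^2}{18}.
\]
This proves~\eqref{eq:cost}.

\emph{Step 3: choice of the multipliers.} For every real $\xi$,
\[
\int_0^\infty(\xi-\chi(s))_+\,ds=\tfrac12(\xi-\xi_0)_+(\xi-\theta/6).
\]
Integrating~\eqref{eq:point} with $\chi=\chi(s)$, and using~\eqref{eq:wb} and~\eqref{eq:cost}, we obtain $xw+yb-M\le Q(x,y)$, where
\begin{equation}\label{eq:Q}
Q(x,y)=x+\frac12\int_0^R(\xi(h)-\xi_0)_+\Big(\xi(h)-\frac\theta6\Big)dh.
\end{equation}
This function does not involve the traffic. Lemma~\ref{lem:Q} in the Appendix shows that for every $y>0$ some $x\in[0,y]$ satisfies $Q(x,y)\le\kappa xy$. Taking $y=w/\kappa$ gives
\[
xw+wb/\kappa-M\le xw,
\]
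that is, $wb\le\kappa M$. The upper bounds follow from~\eqref{eq:ratio} and (A).

\emph{Step 4: the matching profile.} Now let $a=a_*$ and $R=1+a_*$. Define $r(t)\in[0,R]$ by
\begin{equation}\label{eq:worst}
(R-r(t))\,e^{-r(t)}=t,\qquad0\le t\le R,
\end{equation}
and $r(t)=0$ for $t>R$. The set $\{r>h\}$ is an interval of length $(R-h)e^{-h}$. Integrating over the levels $h$, we find $m=a+e^{-R}<1.28a$, $\mu=\Phi(a)=\kappa a$, and
\begin{align*}
A(1)&=\int_0^R(R-h)e^{-2h}dh=\Phi'(a)=\kappa,\\
A'(1)&=\int_0^R(1-h)(R-h)e^{-2h}dh\\
&=2\Phi(a)-a\Phi'(a)=\kappa a.
\end{align*}
Apply Lemma~\ref{lem:slow} with $v=ca$. Then $w(T_C)/n=cL/n\to\kappa=A(1)$. Since $A$ is strictly increasing, $T_C\to1$. Since $b$ is monotone and $A'$ is continuous, $b(T_C)/n\to\kappa a$. Hence $\Dche\to\kappa/c$ as $n\to\infty$. We fix a large $n$ and conclude by (B).
\end{IEEEproof}

Observe that the converse holds at every normalised size $c\ge1.28$. The bound is therefore sharp for substantial losses, up to $46\%$, as well as for small ones.

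\section{Numerical illustration}\label{sec:num}
Ordinary profiles come close to the bound of Theorem~\ref{thm:dec}. By~\eqref{eq:ratio} and Lemma~\ref{lem:slow} with $v=m$ and $T_C=1$, the product $c\,\Dche$ tends to $A(1)A'(1)/\mu$ as the volume grows. For the uniform profile $r=(\ln2)\Uno_{[0,1]}$, this limit is $1/2$. For the exponential profile $r(t)=2e^{-t}$, it is
\[
\frac{1-e^{-2}}2\int_0^2\frac{1-e^{-h}}h\,dh\approx0.570,
\]
which is within $5\%$ of $\kappa$.

As an example of dimensioning, take $\gamma=10$k contents per day and $L=10$ days, as in~\cite{ahmed}, and require a loss of at most $5\%$. An LRU cache of $2.2$ million contents meets the target under any profiles and volumes. If the profiles are non-increasing, $1.2$ million suffice. By the results of the next section, no online policy can give this guarantee with fewer than $1$ million.

\section{Extension to arbitrary policies}\label{sec:ext}
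We now ask how much is gained by replacing LRU. A policy is \emph{online} if its decisions depend only on past requests, publication times, the traffic law and independent random choices. It is \emph{clairvoyant} if it may also use future requests.

\subsection{Online policies}
Keeping the $C$ newest contents is vulnerable to requests that arrive just after eviction. The remedy is to make the residence time uniform between zero and twice its mean, a randomisation familiar from the game of Bell and Cover~\cite{bell}. To do so with exactly $C$ slots, we use a periodic schedule which is a juggling pattern in the sense of Buhler et al.~\cite{buhler}.

Number the contents in the order of their first requests. Draw $J$ uniformly from $\{0,\dots,2C-2\}$ once, and let
\[
d_j=1+\big((j+J)\bmod(2C-1)\big).
\]
The \emph{staggered policy} loads content $j$ at its first request, evicts it at the first request for content $j+d_j$, and never loads it again. It needs to recognise first requests, but uses no traffic parameter.

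\begin{theorem}\label{thm:online}
For every $C\ge1$, the staggered policy uses $C$ slots and, under any traffic of Sec.~\ref{sec:model},
\[
\Delta\le\frac{\gamma L}{2C-1}.
\]
Conversely, for every $C\ge1$, $c\ge1$ and $k<1/2$, there is a deterministic non-increasing $f$ under which, with $\gamma=C/(cL)$, every online policy has $\Delta>k\gamma L/C$.
\end{theorem}
\begin{IEEEproof}
The map $j\mapsto j+d_j$ commutes with translation by $2C-1$. Modulo this odd number it is the bijection $j\mapsto2j+J+1$, so it is a bijection of the integers. Exactly one content thus leaves whenever one enters. The occupancy is constant, and averaging over a period shows that it equals the mean of $d_j$, which is $C$.

Consider a request at age $t$ that is not the first for its content $j$. Let $N$ be the number of first requests for other contents since the first request for $j$. The request misses iff $d_j\le N$. Given the traffic, this has probability at most $N/(2C-1)$. First requests occur at rate $p\gamma\le\gamma$, so $\E[N]\le\gamma t$ by the Mecke formula. Summing over requests gives at most $\gamma M/(2C-1)$ such misses per content, which is the upper bound.

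For the converse, use~\eqref{eq:slow} with $r=\Uno_{[0,2]}$ and $v=2c$, so that $cL/n\to1$. At any time there are on average $2\gamma n$ contents of age at most $2n$. Each has request intensity at least $1$, whatever the past, and at most $C$ of them are cached. Under an online policy, misses therefore occur at an expected rate of at least $2\gamma n-C$. First requests account for a rate of at most $\gamma$. Hence
\[
\Delta\ge\frac{2\gamma n-C-\gamma}{2cn\gamma}=\frac{2n-cL-1}{2cn}\longrightarrow\frac1{2c}
\]
as $n\to\infty$.
\end{IEEEproof}

\subsection{Clairvoyant policies}
When capacity is constrained only on average, it is best to hold a content exactly during its short gaps. This is the principle of VMIN~\cite{prieve}, also used for the offline bounds of~\cite{berger}. Combined with Lemma~\ref{lem:round}, it yields the last constant.

\begin{theorem}\label{thm:clair}
There is a sequence $\varepsilon_C\to0$, independent of the traffic, such that under any traffic of Sec.~\ref{sec:model} some clairvoyant policy with $C\ge2$ slots has
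\[
\Delta\le\Big(\frac14+\varepsilon_C\Big)\frac{\gamma L}{C}.
\]
Conversely, for every $C\ge1$, $c\ge1$ and $k<1/4$, there is a deterministic non-increasing $f$ under which, with $\gamma=C/(cL)$, every clairvoyant policy has $\Delta>k\gamma L/C$.
\end{theorem}
\begin{IEEEproof}
Let $\omega(T)$ be the expected total length of the gaps of one content that are no longer than $T$. This function is continuous. By Lemma~\ref{lem:round}, $\omega(1)+b(1)\le S\le\sqrt M$, and so $\omega(1)b(1)\le M/4$. Changing the unit of time gives
\begin{equation}\label{eq:quarter}
\omega(T)\,b(T)\le M/4\qquad\text{for all }T>0.
\end{equation}
Let $C'=C-C^{2/3}$. Choose $T$ with $\gamma\omega(T)=C'$, or $T=\infty$ if there is no solution, and call a gap \emph{short} if its length is at most $T$. By~\eqref{eq:quarter}, the other gaps contribute at most $\gamma L/(4C')$ to the loss.

The policy reserves one slot for the content whose first request is the most recent. It holds a content in the remaining slots throughout a short gap if fewer than $C-1$ other short gaps are in progress when that gap starts. The capacity is then respected.

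Consider a short gap that ends at age $t$. Let $X$ be the number of other short gaps in progress at its start; it is Poisson with mean at most $C'$. Let $N$ be as in the previous proof. The gap can end in a miss only if $X\ge C-1$ and $N\ge1$. One content contributes at most $1$ to $X$, so the Mecke formula bounds the probability of this event by
\[
\E\big[N\Uno_{\{X\ge C-1\}}\big]\le\E[N]\Pr\{X\ge C-2\}\le\gamma t\,\pi_C,
\]
where $\pi_C=\Pr\{\mathrm{Poisson}(C')\ge C-2\}$. Summing over gaps,
\[
\Delta\le\gamma L\Big(\frac1{4C'}+\pi_C\Big).
\]
Chernoff's bound gives $\pi_C=e^{-\Omega(C^{1/3})}$, and the first claim follows.

For the converse, use~\eqref{eq:slow} with $r(t)=\ln(1/t)$ on $(0,1]$, $r=0$ afterwards, and $v=c$. Then $m=1$, $\mu=1/4$, $A(1)=1/2$ and $cL/n\to1/4$.

Consider the sum of $\min(\text{length},1)$ over all gaps contained in $[0,t]$. The contents published in $[0,t-n]$ have all their requests in $[0,t]$, so by~\eqref{eq:w2} the sum has mean at least $\gamma(t-n)(w(1)-1)$. A gap that ends in a hit occupies a slot throughout, so such gaps contribute at most $Ct$ in total. Each other gap contributes at most $1$ and ends in a miss. Letting $t\to\infty$, we obtain
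\[
\Delta\ge\frac{w(1)-1-C/\gamma}{V}=\frac{w(1)-1-cL}{cn}.
\]
The right side tends to $1/(4c)$ as $n\to\infty$.
\end{IEEEproof}

\section{Conclusions}
Under shot noise traffic, the product $\gamma L$ bounds the loss of a cache independently of request volumes. We have determined the best constants in this bound, as the cache grows, for LRU and for the best online and clairvoyant policies. In the worst case, LRU is close to the online optimum when popularity decays, and needs more than twice as much memory when popularity can return.

The constants $\kappa$, $1/2$ and $1/4$ are sharp at every normalised size $c\ge1.28$, whereas our examples approach $K$ only as $c$ grows. We have not determined the worst-case loss of LRU at a fixed $c$ under arbitrary profiles, nor the worst case for small $c$.

\appendices
\section{Choice of the multipliers}
\begin{lemma}\label{lem:Q}
For every $y>0$ there is $x\in[0,y]$ such that the function~\eqref{eq:Q} satisfies $Q(x,y)\le\kappa xy$.
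\end{lemma}
\begin{IEEEproof}
We use the notation~\eqref{eq:par} and distinguish three ranges.

\emph{i) $y\le2$.} Take $x=0$. Then $\xi(h)\le y\le\xi_0$, so $Q=0$.

\emph{ii) $2<y\le7/2$.} Write $y=2+3t$ with $0<t\le1/2$, and take $x=2t$. Let $n=\xi(0)=2+5t$. On $[0,R]$,
\[
-\xi'=\xi+ye^{-h}\ge\xi\,(1+1/R)=\xi\,(n+y)/n.
\]
We bound $\xi-\theta/6$ by $\xi$ in~\eqref{eq:Q} and take $\xi$ as the variable of integration. This gives
\[
Q-x\le\frac n{n+y}\int_{\xi_0}^n\frac{\xi-\xi_0}2\,d\xi=\frac{n(n-\xi_0)^2}{16(1+2t)}.
\]
Since $n-\xi_0=5t+7t/(3n)$ and $n\ge2$, the numerator equals
\[
t^2\Big(25n+\frac{70}3+\frac{49}{9n}\Big)\le t^2(76.1+125t).
\]
From $\kappa>0.597$ we get $\kappa xy-x\ge t(0.388+3.582t)$. It thus suffices that
\[
t(76.1+125t)\le16(1+2t)(0.388+3.582t).
\]
This is equivalent to $10.376t^2+6.372t\le6.208$, and the left side is at most $5.78$.

\emph{iii) $y>7/2$.} Take $x=a_*y-1$. Then $a=a_*-1/y>0.391$, so that $\sigma<0.86$ and $\xi_0<1.68$. Since $\xi_0+\theta/6=2\sigma$,
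\begin{multline*}
\tfrac12(\xi-\xi_0)_+\Big(\xi-\frac\theta6\Big)\\
\le\frac{\xi^2}2-\sigma\xi+\frac{\theta\xi_0}{12}+\Big(\sigma\xi-\frac{\xi^2}2\Big)_+.
\end{multline*}
We integrate over $[0,R]$, using $\int\xi^2/2=y^2\Phi(a)$ and $\int\xi=y(a+e^{-R})$. The result is
\begin{equation}\label{eq:four}
Q\le y^2\Phi(a)+y\,d(a)+\frac{a\xi_0}{12}+I,
\end{equation}
where
\begin{gather*}
d(a)=a-\sigma(a+e^{-R})=\frac{a^2-(R+1)e^{-R}}{2R},\\
I=\int_0^R\Big(\sigma\xi-\frac{\xi^2}2\Big)_+dh.
\end{gather*}
We bound the four terms of~\eqref{eq:four} in turn.

First, the line $a\mapsto\kappa a$ is tangent to $\Phi$ at $a_*$, and $\Phi''<1/2$. Hence $y^2\Phi(a)\le\kappa xy+1/4$.

Second,
\[
d'(a)=\frac12+\frac{e^{-R}(1+R+R^2)-1}{2R^2}.
\]
The function $e^{-R}(1+R+R^2)$ decreases for $R\ge1$ and exceeds $1.02$ at $R=1.678$. So $d'\ge1/2$ on $[0,0.678]$. As $d(0.678)<-0.012$, we get $y\,d(a)\le-0.012y-1/2$.

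Third, $a\xi_0/12\le0.14a\le0.095-0.14/y$.

Fourth, put $z=R-h$ and $Y=ye^{-R}$, so that $\xi=Yze^z$. Since $\xi(0)>2\sigma$, a change of variable gives
\[
I=\int_0^{2\sigma}\Big(\sigma-\frac\xi2\Big)\frac{z}{1+z}\,d\xi.
\]
Here $z$ is a concave increasing function of $\xi$, and therefore so is $z/(1+z)$. The weight $\sigma-\xi/2$ has total mass $\sigma^2$ and barycentre $2\sigma/3$. By Jensen's inequality,
\[
I\le\frac{\sigma^2\bar z}{1+\bar z},\qquad\text{where }\ \bar ze^{\bar z}=\frac{2\sigma}{3Y}.
\]
The quantity $Y=ye^{1/y}e^{-1-a_*}$ increases for $y\ge1$, so $Y\ge3.5\,e^{2/7-1.678}>0.869$. Thus $\bar ze^{\bar z}<0.66$, which gives $\bar z<0.43$ and $I<0.223$.

Adding the four bounds,
\[
Q-\kappa xy\le0.068-\Big(0.012y+\frac{0.14}y\Big).
\]
The term in brackets is at least $2\sqrt{0.00168}>0.08$, so the right side is negative.
\end{IEEEproof}

\end{document}
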